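# The densest directed acyclic graph of a Gaussian distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each order of the variables represents a Gaussian distribution by a directed acyclic graph (DAG). Penalized likelihood searches for the sparsest of these DAGs, but its high-dimensional theory places conditions on all of them. We determine the size of the densest one. Suppose that the concentration graph is connected, with $p$ nodes and maximum leaf number $\ell$. Then, up to powers of $\log\ell$, the densest DAG has $p\ell$ edges, and every node has $\ell$ parents in some order. This holds for every nonsingular covariance matrix, without faithfulness and without bounds on eigenvalues or coefficients. We deduce a dichotomy for the permutation beta-min condition of van de Geer and Bühlmann. Under their other assumptions, a connected model satisfying it either has dimension at most the sample size times a logarithmic factor, or consists of a bounded number of chains. Both alternatives occur.

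## 1. Introduction

A Gaussian vector can be written as a linear structural equation model in any order $\pi$ of its coordinates. The number $\tilde s(\pi)$ of edges depends on the order, and its minimum is the target of $\ell_0$-penalized maximum likelihood. Van de Geer and Bühlmann (2013) analyzed this estimator for dimensions $p$ that may greatly exceed the sample size $n$. Since the estimator selects its own order, they assume that *every* order gives a DAG with small in-degrees, in which a fixed proportion of the edges is above the noise level. They verify these assumptions for an AR(1) chain.

We ask how large $\max_\pi\tilde s(\pi)$ is, and which other distributions meet the assumptions. For generic parameters the first question concerns only a graph. However, the purpose of the theory is to dispense with faithfulness, so it also covers distributions with many exact cancellations. Such a distribution could conceivably be sparse in all orders although its graph is complicated.

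We show that cancellations save at most a logarithmic factor. This leads to a description of the connected models that satisfy the beta-min condition. Far beyond $p\approx n$, they are essentially the AR(1) example and bounded networks of such chains.

### 1.1. Relation to other work

Raskutti and Uhler (2018) study $\min_\pi\tilde s(\pi)$ and relate it to sparse Cholesky factorization. The largest in-degree over all orders is the sparsity parameter $d(\Sigma)$ of Aragam, Amini and Zhou (2015). For distributions faithful to an undirected graph, Amini, Aragam and Zhou (2017) describe the supports of all regressions by separation. The corresponding fact about elimination without cancellation is due to Rose, Tarjan and Lueker (1976), and it yields our upper bounds.

Our contribution is the lower bounds. The graph can overestimate the support of a particular Cholesky factor; see Oh, Oh and Park (2026) for a recent discussion. Violations of faithfulness can also propagate [Drton et al. (2024)]. We have not found comparable lower bounds for arbitrary covariance matrices in the literature.

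Our application is in the spirit of Uhler et al. (2013), who showed that strong faithfulness fails on a set of parameters of large volume. The restrictions found here hold for all parameter values.

Lemmas 6.3 and 6.4 below are analogues of the fact that deleting or contracting an element preserves the connectivity of a matroid [Tutte (1966)]. The square-root estimate that follows from them resembles the inequality of Lemos and Oxley (2001). Most of the work lies in going beyond this square root.

## 2. The setting

### 2.1. Orders and their DAGs

Let $X\sim\mathcal N_p(0,\Sigma_0)$ with $\Sigma_0$ nonsingular. Put $\Theta:=\Sigma_0^{-1}$ and $V:=\{1,\dots,p\}$. Given a permutation $\pi$, regress each $X_{\pi_i}$ on $X_{\pi_{i+1}},\dots,X_{\pi_p}$. Write $\tilde\beta_{k,j}(\pi)$ for the coefficient of $X_k$ in the regression of $X_j$. A nonzero coefficient is an edge $k\to j$. Let $\tilde s_j(\pi)$ be the number of parents of $j$, and let $\tilde s(\pi):=\sum_j\tilde s_j(\pi)$.

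### 2.2. The leaf number

The concentration graph $G$ joins $j\ne k$ when $\Theta_{jk}\ne0$. Its components are independent, and $\max_\pi\tilde s(\pi)$ is additive over them. Unless stated otherwise, we therefore take $G$ connected and $p\ge2$.

Let $\partial U$ be the set of nodes outside $U$ with a neighbor in $U$, and define
$$\ell:=\max\{|\partial U|:\ U\subseteq V\text{ is nonempty and connected}\}.$$
For $p\ge3$ this is the largest number of leaves of a spanning tree.

Call a node of degree other than two a *branch node*. The components formed by the remaining nodes are *chains*. We have
$$\#\{\text{branch nodes}\}\le4\ell,\qquad\#\{\text{chains}\}\le5\ell.\tag{2.1}$$
Indeed, a connected graph with $b$ branch nodes has a spanning tree with at least $(b-2)/4+2$ leaves [Bankevich and Karpov (2012)]. If $G$ is not a cycle, a spanning tree contains at most $b-1$ chains together with all their incident edges, and every other chain contains a leaf of the tree.

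#### 2.2.1. A noisy chain as an example

Let $Y_1,\dots,Y_q$ be an AR(1) chain and let $W_1,\dots,W_q$ be independent noise. Suppose we observe all $W_i$ and all $Z_i:=Y_i+W_i$. The $Z_i$ form a connected set whose boundary consists of all the $W_i$. The graph therefore predicts $q$ nonzero coefficients in the regression of $Z_1$ on $W_1,\dots,W_q$. There is only one. Thus an order that is dense for generic parameters need not be dense for the given ones.

## 3. Conditions and main results

The first result needs no conditions.

**Theorem 3.1.** *There is a universal constant $c>0$ such that, for every nonsingular $\Sigma_0$ with connected concentration graph,*
$$c\,\frac{p\ell}{\log^6(2\ell)}\le\max_\pi\tilde s(\pi)\le p\ell,\tag{3.1}$$
*and, for every node $j$,*
$$c\,\frac{\ell}{\log^2(2\ell)}\le\max_\pi\tilde s_j(\pi)\le\ell.\tag{3.2}$$

We next recall the assumptions of van de Geer and Bühlmann (2013).

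**Condition A.** All variances are at most $\sigma_0^2$, and the smallest eigenvalue of $\Sigma_0$ is at least $\Lambda_{\min}^2>0$. We write $\kappa:=\sigma_0^2/\Lambda_{\min}^2$.

**Condition B.** For given $\tau,\eta>0$ and every $\pi$, at least $\eta\,\tilde s(\pi)$ edges satisfy $|\tilde\beta_{k,j}(\pi)|>\tau$.

These are their Conditions 3.1, 3.2 and 3.5. There, $\kappa$ and $\eta$ are treated as constants, and $\tau\ge\sqrt{\log p/n}$. We call an edge *strong* if its coefficient exceeds $\tau$ in absolute value.

**Theorem 3.2.** *Let $G$ be connected.*

(a) *For a universal constant $C$, Conditions A and B imply*
$$\frac{\ell}{\log^6(2\ell)}\le\frac C\eta\qquad\text{or}\qquad\frac{p}{\log^6(2p)}\le\frac{C\kappa^4}{\eta\tau^2}.$$

(b) *Assume Condition A and $p\ge28\ell$. If $|\Theta_{jk}|>\tau/\Lambda_{\min}^2$ on every edge of $G$, then Condition B holds with $\eta=1/(2\ell)$.*

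(c) *If $p$ is a power of two and $2\le p<(64\tau)^{-2}$, there is a model with complete graph $G$ that satisfies Conditions A and B with $\kappa=2$ and $\eta=3/4$.*

**Remark 3.1.** With $\kappa,\eta$ fixed and $\tau\ge\sqrt{\log p/n}$, part (a) says that
$$\ell=\mathcal O(1)\qquad\text{or}\qquad p=\mathcal O(n\log^5n).$$
By (2.1), the first alternative means that $G$ consists of a bounded number of branch nodes and chains. Parts (b) and (c) show that neither alternative can be omitted, and that the threshold $p\approx\tau^{-2}$ is correct up to the logarithm.

## 4. A discussion of the conditions

### 4.1. Autoregressions of higher order

Consider a fixed stationary AR(2) model with nonzero coefficients $\phi_1,\phi_2$. Away from the ends, the two off-diagonals of $\Theta$ are proportional to $\phi_1(1-\phi_2)$ and $\phi_2$. The graph joins all indices at distance one or two, and taking the odd indices for $U$ gives $\ell\ge\lfloor p/2\rfloor$.

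The natural order has fewer than $2p$ edges, whereas the densest has $p^2$ up to logarithms. By Theorem 3.2, Condition B with fixed $\tau$ and $\eta$ fails for all large $p$. This corrects the statement in van de Geer and Bühlmann (2013, Section 4.3.2) that the AR(1) argument extends to AR($k$) models. The same conclusion holds on grids and on all other connected graphs of minimum degree three or more, for any coefficients satisfying Condition A with fixed $\kappa$.

### 4.2. Sparsity in every order

Condition 3.4 of van de Geer and Bühlmann requires $\tilde s_j(\pi)\le m$ for all $j$ and $\pi$, with $m\asymp n/\log p$. By (3.2), it holds if every component has $\ell\le m$. Conversely, it forces $\ell=\mathcal O(m\log^2(2m))$ in every component. A large component must therefore consist almost entirely of nodes with exactly two neighbors. No eigenvalue bound is involved.

### 4.3. Disconnected graphs

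Under Condition A, no order has more than $\kappa p/\tau^2$ strong edges; see (6.3). Apply (3.1) to each component and use Markov's inequality. Under Condition B, all but $\varepsilon p$ variables are then isolated or lie in components with
$$\ell/\log^6(2\ell)\le\kappa/(c\,\varepsilon\eta\tau^2).$$

An exceptional set is needed. Take an AR(1) chain of length $n^2$ and, independently of it, a node with $n$ independent parents of weight $1/(2\sqrt n)$. For large $n$ the chain supplies at least $n^2-1$ strong edges in every order, out of at most $3n^2$ edges in all. Hence Condition B holds although one in-degree is $n$. In particular, it does not imply the in-degree condition, as is asserted in van de Geer and Bühlmann (2013, Section 4.3.1). Their main theorem assumes both conditions and is not affected.

## 5. Conclusions

The concentration graph determines the size of the densest DAG up to logarithmic factors, however unfaithful or ill-conditioned the distribution is. We leave open whether these factors can be removed for all covariance matrices.

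Conditions imposed on all orders are consequently strong restrictions on the graph. Our results concern the scope of these sufficient conditions. They do not show that penalized likelihood fails outside that scope.

## 6. Proofs

### 6.1. An outline

An order is a sequence of Gaussian eliminations in $\Theta$. We shrink a connected set with $\ell$ neighbors to one node while retaining most of the neighbors. A node can always be removed in two ways, which by itself retains about $\sqrt\ell$ neighbors. By setting aside $K$ neighbors per node, we obtain $K+2$ ways, and a cancellation can rule out only one of them. With $K\asymp\log\ell$ the accumulated loss is small. This is Theorem 6.1, which gives (3.2).

If $p$ is not much larger than $\ell$, then (3.1) follows quickly. Otherwise most nodes lie on long chains. Section 6.4 orders these nodes so that a fixed proportion of them have many parents simultaneously. For Theorem 3.2 we compare (3.1) with an upper bound on the number of strong edges.

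### 6.2. Eliminating nodes

Write $\Theta$ as the Gram matrix of linearly independent vectors $z_1,\dots,z_p$. To *eliminate* a set $T$ is to project the other vectors onto the orthogonal complement of $\{z_a:a\in T\}$. The resulting Gram matrix $\Theta^{(T)}$ is the precision matrix of $X_{V\setminus T}$, and depends only on the set $T$.

We write $A$ for the current matrix. Adjacency and connectivity refer to $A$. Eliminating one node $a$ makes the replacement
$$A_{uv}\ \longmapsto\ A_{uv}-A_{ua}A_{av}/A_{aa}.\tag{6.1}$$
If $T=\{\pi_1,\dots,\pi_{i-1}\}$ and $j=\pi_i$, then
$$\tilde\beta_{k,j}(\pi)=-\Theta^{(T)}_{kj}/\Theta^{(T)}_{jj}.\tag{6.2}$$
So the parents of a node are its neighbors at the time of its elimination. To *drop* a node means to stop keeping track of it. Dropped nodes are placed at the end of the order.

**Lemma 6.1.** *Let $R$ and $W\neq\emptyset$ be disjoint. Suppose the rows $A_{uR}$, $u\in W$, are nonzero and parallel. Then some $a\in W$, called the weakest node, can be eliminated so that the other rows remain nonzero.*

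*Proof.* Write $A_{uR}=\gamma_ur$ and let $a$ maximize $A_{uu}/\gamma_u^2$. The new multiplier of $u\ne a$ is $\gamma_u-\gamma_aA_{ua}/A_{aa}$. It is nonzero because positive definiteness gives
$$|\gamma_aA_{ua}|/A_{aa}<|\gamma_a|\sqrt{A_{uu}/A_{aa}}\le|\gamma_u|.\qquad\square$$

**Lemma 6.2.** *Let $D\cup\{k\}$ be connected, with $k\notin D$. The nodes of $D$ can be eliminated in a sequence $d_1,d_2,\dots$ such that each is adjacent to $k$ when eliminated, and no remaining node of $D$ ever loses an edge to $k$. In particular, $A_{kk}$ decreases strictly at each step.*

*Proof.* Eliminate the weakest neighbor $a$ of $k$ in $D$, taking $R=\{k\}$. The other neighbors of $k$ in $D$ remain neighbors. By (6.1), all further neighbors of $a$ in $D$ become neighbors of $k$. An edge within $D$ can vanish only if both ends were adjacent to $a$. Thus the remaining set is connected, and we repeat. $\square$

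**Lemma 6.3.** *Let $R\cup\{k\}$ be connected, with $k\notin R$, and let $r:=A_{kR}$. There is at most one real $\theta$ for which the graph of $A_{RR}-\theta r^Tr$ is disconnected.*

*Proof.* Such a $\theta$ comes with a partition $R=S\cup S'$ into nonempty sets, with $A_{uv}=\theta r_ur_v$ for $u\in S$ and $v\in S'$. Both parts meet the support of $r$, since $R\cup\{k\}$ is connected. Any two nontrivial bipartitions of that support separate a common pair $u,v$. This pair determines $\theta$. $\square$

### 6.3. Shrinking a connected set

A *pair* $(U,L)$ consists of a connected set $U$, the *core*, and a set $L\subseteq\partial U$ of *leaves*. For $k\in U$ define
$$P_k:=\{l\in L:A_{lU}\text{ is parallel to }e_k\},\qquad Q_k:=\{l\in L:A_{lU}\text{ is parallel to }A_{kU}\}.$$
Suppose $|U|\ge2$. The rows of $A_{UU}$ are linearly independent and each has at least two nonzero entries. Hence all the sets $P_k,Q_k$, $k\in U$, are pairwise disjoint.

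**Lemma 6.4.** *Let $|U|\ge2$, $k\in U$ and $R:=U\setminus\{k\}$. There are two moves, P and Q, each of which eliminates at most two nodes of $L\cup\{k\}$ and produces a pair with core $R$. They have the following properties.*

(i) *Move P keeps all leaves outside $P_k$, with at most one exception. Move Q does the same for $Q_k$.*

(ii) *The net decreases in the number of leaves under the two moves sum to at most $|P_k|+|Q_k|$.*

(iii) *Neither move changes an entry $A_{uv}$ for which $v\in R$ is not adjacent to $k$.*

*Proof.* Put $r:=A_{kR}\ne0$. We eliminate only nodes whose current row on $R$ is a nonzero multiple of $r$. This gives (iii), and each elimination subtracts a positive multiple of $r^Tr$ from $A_{RR}$.

A *repair* eliminates the weakest such node remaining in $L\cup\{k\}$. By Lemma 6.1 and (6.1), the other nodes of $L\cup\{k\}$ with a nonzero row on $R$ retain a nonzero row. By Lemma 6.3, a repair reconnects $R$ if it was disconnected.

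Move P makes a repair if $R$ is disconnected, and otherwise eliminates nothing. The new leaves are $(L\setminus P_k)\cup\{k\}$, less any eliminated node.

If $R$ is connected and $P_k=\emptyset$, let move Q equal move P. Otherwise, move Q eliminates $k$, which makes the row of a leaf vanish exactly when the leaf is in $Q_k$. If $R$ is now disconnected, then by Lemma 6.3 it was connected before, so $P_k\ne\emptyset$. The rows of $P_k$ have become nonzero multiples of $r$, and we make a repair.

This proves (i). If $R$ was initially connected, the net decreases are $|P_k|-1$ and at most $|Q_k|+1$. Otherwise they are $|P_k|$ and $|Q_k|$. $\square$

**Theorem 6.1.** *Let $(U,L)$ be a pair with $|L|=N$, and let $\emptyset\ne H\subseteq U$. Let $K\ge2\log N$ be a positive integer, and suppose that*
$$t:=\Big\lfloor\frac{N}{25(K+2)^2}\Big\rfloor\ge1.$$
*Then one can eliminate a subset of $(U\cup L)\setminus H$ so that $H$ is connected and has at least $t$ neighbors in $(U\cup L)\setminus H$.*

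*Proof.* We write $U$ for the current core throughout.

*Step 1: making the core small.* Let $q:=|U\setminus H|$. By disjointness and Lemma 6.4(ii), one of the $2q$ moves at nodes outside $H$ loses at most a fraction $1/(2q)$ of the leaves.

While $q>N/2$, this loss is less than one, so we can retain exactly $N$ leaves. We reach some $q_0\le N/2$ and continue until $q\le t$. Since $(1-1/(2q))^2\ge1-1/q$, the number of remaining leaves is at least
$$N\prod_{q=t+1}^{q_0}\Big(1-\frac1{2q}\Big)\ge\sqrt{Nt}\ge5(K+2)t.$$

*Step 2: creating more choices.* Visit each of the at most $t$ nodes $k$ now in $U\setminus H$, computing $P_k$ relative to the current core.

- If $|P_k|<K$, remove $k$ by move P.
- Otherwise, transfer a set $D_k\subseteq P_k$ of $K$ leaves to the core.

Each visit costs at most $K$ leaves, so at least $4(K+2)t$ remain.

All core neighbors of $D_k$ lie in $D_k\cup\{k\}$. This holds when $D_k$ is created. It persists because later sets $P_{k'}$ are not adjacent to $D_k$, and because of Lemma 6.4(iii). Consequently $U_0:=U\setminus\bigcup_kD_k$ is connected, and every $k\in U_0\setminus H$ has its own set $D_k$.

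*Step 3: using the choices.* For $k\in U_0\setminus H$, list $D_k=\{d_1,\dots,d_K\}$ as in Lemma 6.2. There are $K+2$ options for removing $\{k\}\cup D_k$ from the core.

- Option $(k,i)$, for $0\le i\le K$: eliminate $d_1,\dots,d_i$, drop the rest of $D_k$, and apply move Q at $k$.
- Option $(k,*)$: drop $D_k$ and apply move P at $k$.

Before the move, we drop any leaf with no neighbor in the remaining core. Each option preserves the structure of the other sets $D_{k'}$.

Call a leaf *sheltered* if it has a neighbor in some $D_k$, and *exposed* otherwise. For now, disregard the single exception in Lemma 6.4(i). There are three cases.

*An exposed leaf is lost under at most one of all the options.* Eliminating $d_1,\dots,d_i$ does not change its row. On $U_0\times U_0$ it changes only $A_{kk}$, which is strictly decreasing in $i$. Let $\rho_{k,i}$ be the resulting row of $k$ on $U_0$. The leaf can be lost under $(k,i)$ only if its row is parallel to $\rho_{k,i}$, and under $(k,*)$ only if it is parallel to $e_k$.

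These vectors are pairwise nonparallel. For fixed $k$, the $\rho_{k,i}$ have the same nonzero off-diagonal part and different diagonal entries. For $k\ne k'$, the vectors $\rho_{k,i}$ and $\rho_{k',i'}$ are two rows of the positive definite matrix obtained by eliminating both initial segments. Finally, each $\rho_{k,i}$ has at least two nonzero entries. A surviving exposed leaf remains exposed, by Lemma 6.4(iii).

*A leaf adjacent to $D_{k'}$ survives every option at $k\ne k'$.* Its entries on $D_{k'}$ do not change.

*A leaf $l$ sheltered only by $D_k$ survives at least one option at $k$, and is then exposed.* If it has a neighbor in $U_0\setminus\{k\}$, use $(k,*)$. Otherwise, in terms of the current Gram vectors, let $y_i$ be the residual of $z_k$ after projection on $z_{d_1},\dots,z_{d_i}$. By Lemma 6.2, $y_{i-1}-y_i$ is a nonzero multiple of the $i$th Gram–Schmidt vector of $D_k$. So $y_0,\dots,y_K$ span the same space as $z_k,z_{d_1},\dots,z_{d_K}$. Since $l$ is adjacent to $D_k$, we have $\langle z_l,y_i\rangle\ne0$ for some $i$. Under option $(k,i)$ the leaf then belongs to $P_k$, and move Q keeps it.

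Now define
$$\Phi:=\#\{\text{exposed leaves}\}+\frac{\#\{\text{sheltered leaves}\}}{K+2}.$$
Let $q:=|U_0\setminus H|$ and choose uniformly among the $(K+2)q$ options. By the three cases, the expected contribution of a sheltered leaf does not decrease, and an exposed leaf is lost with probability at most $1/((K+2)q)$. Restoring the exception, we find an option whose new value satisfies
$$\Phi'\ge\Big(1-\frac1{(K+2)q}\Big)\Phi-1.$$
Initially $\Phi\ge4t$. After at most $t$ such steps the core is $H$, and the number of leaves is at least
$$4t\Big(1-\frac{1+\log t}{K+2}\Big)-t\ge t.\qquad\square$$

### 6.4. Ordering the long chains

**Lemma 6.5.** *Let $\ell\ge3$. In $G$ there are a pair $(U,L)$ with $|L|\ge\ell/3$, a set $H\subseteq U$ with $|H|\le\ell$, and disjoint sets $F_m$, $m\in H$, outside $U\cup L$, such that:*

(i) *$F_m\cup\{m\}$ is connected;*

(ii) *$F_m$ has no neighbor in $U\setminus\{m\}$, in $L$, or in another $F_{m'}$;*

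(iii) *$\sum_m|F_m|\ge p/2-11\ell$.*

*Proof.* Take a spanning tree $\mathcal T$ with $\ell$ leaves. Root it at a node $o$ such that each component of $\mathcal T-o$ contains at most $\ell/2$ of these leaves. The components can be divided into two groups $V_1,V_2$, each containing at least $\ell/3$ of them. Label the groups so that $|V_2|\ge(p-1)/2$.

Call a tree edge *thin* if both its ends have degree two in both $G$ and $\mathcal T$. By (2.1), at most $5\ell$ nodes violate this degree requirement. All other nodes have tree degree two, so the tree degrees of the violating nodes sum to at most $10\ell-2$. This bounds the number of tree edges that are not thin.

Let $e$ be thin, and let $f\ne e$ be an edge of $G$ joining the two components of $\mathcal T-e$. In the tree $\mathcal T-e+f$, both ends of $e$ are new leaves. By maximality of $\mathcal T$, both ends of $f$ must be leaves of $\mathcal T$.

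Consider the thin edges with lower end in $V_2$ that have no thin edge above them. Let $H$ be the set of their upper ends. Let $F_m$ consist of the nonleaves below the edge belonging to $m$. Let $U$ consist of all other nonleaves, and $L$ of the leaves in $V_1$.

Then $(U,L)$ is a pair and (i) holds. The exchange argument gives (ii). The subtrees below the chosen edges are disjoint and each contains a leaf, so $|H|\le\ell$. A node of $V_2\setminus\bigcup_mF_m$ is a leaf or has a parent edge that is not thin, which gives (iii). $\square$

**Lemma 6.6.** *Put $K:=\lceil2\log\ell\rceil$, $M:=K(K+1)$ and $t:=\lfloor\ell/(75(K+2)^2)\rfloor$. If $t\ge1$ and $p\ge4(M+11)\ell$, then $\tilde s(\pi)\ge pt/8$ for some $\pi$.*

*Proof.* Apply Lemma 6.5 and retain in $H$ only the nodes with $|F_m|\ge M$. Then
$$\sum_{m\in H}(|F_m|-M)\ge p/2-(M+11)\ell\ge p/4.$$
By Theorem 6.1, after eliminating a set $T_0$ we have a pair with core $H$ and $t$ leaves. By Lemma 6.5(ii), the rows of the sets $F_m$ are unchanged.

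List each $F_m$ as in Lemma 6.2. A counter $i_m$, initially zero, records how many of its nodes have been eliminated. Counters will only increase. For $I\subseteq H$, let $A[I]$ be the matrix obtained by eliminating $T_0$, $H\setminus I$, and all these initial segments. By Lemmas 6.2 and 6.5(ii):

$(\ast)$ For $m\in I$, increasing $i_m$ strictly decreases $A[I]_{mm}$ and changes no other entry among $I$ and the leaves.

For a pair with core $I$ in $A[I]$, divide the leaves into classes with parallel rows. Put
$$\Psi:=\sum_{\text{classes }\mathcal C}|\mathcal C|^\gamma,\qquad\gamma:=1+1/K.$$
Initially $\Psi\ge t$.

*Removing a prescribed node.* Let $m\in I$ and $|I|\ge2$. We claim that, after increasing $i_m$ by at most $K+1$, we can pass to the core $I\setminus\{m\}$ without decreasing $\Psi$.

There are $K+2$ available values $x$ of the diagonal entry at $m$. Let $r\neq 0$ be the rest of its row on $I$. By Lemma 6.3, we can select $K+1$ values for which eliminating $m$ leaves the core connected. For each selected $x$, consider the class parallel to $(x,r)$, possibly empty. Let their sizes be $n_0\le n_1\le\dots\le n_K$, and use the value belonging to $n_0$.

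By (6.1), only that class is lost. The other $K$ classes all become parallel to $r$, and no class splits. The function $(\sum_{i=1}^Kn_i)^\gamma-\sum_{i=1}^Kn_i^\gamma$ is nondecreasing in each $n_i$. Since $K\ge3$, it is at least
$$(K^\gamma-K)n_0^\gamma\ge(\log K)\,n_0^\gamma\ge n_0^\gamma.$$
This proves the claim.

*The schedule.* We process $H$ by the following recursion.

- If $I=\{m\}$, increase $i_m$ by $|F_m|-M$. Call this the *long run* of $m$.
- Otherwise, split $I$ as evenly as possible into $I_1$ and $I_2$. Remove the nodes of $I_2$ one at a time by the claim, and process $I_1$. Then return to the pair with core $I$, keeping the current counters. Remove the nodes of $I_1$ in the same way, and process $I_2$.

The return is legitimate. Only counters of nodes in $I$ have changed, so by $(\ast)$ the earlier pair is still a pair in $A[I]$, with the same $\Psi$. Each node is removed at most $\lceil\log_2\ell\rceil\le K$ times. Thus at most $M$ nodes of $F_m$ are used outside its long run, and $F_m$ is large enough.

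Let $\pi$ begin with $T_0$ and then $H$. Continue with the nodes of $\bigcup_mF_m$ in the sequence in which the counters pass them, and put all other nodes last.

During the long run of $m$, the leaves adjacent to $m$ in $A[\{m\}]$ include a single class with $\Psi\ge t$. So there are at least $t^{1/\gamma}\ge t/2$ of them. The next node $d\in F_m$ is adjacent to $m$ in this matrix, and to none of these leaves. In the order $\pi$, the node $m$ has been eliminated as well. By (6.1) and (6.2), all these leaves are therefore parents of $d$. The long runs contain at least $p/4$ nodes. $\square$

### 6.5. Collecting the results

*Proof of Theorem 3.1.* The entry
$$\Theta^{(T)}_{jk}=\Theta_{jk}-\Theta_{jT}\Theta_{TT}^{-1}\Theta_{Tk}$$
vanishes unless $j$ and $k$ are joined by a path with interior in $T$. So the parents of $j$ lie in the boundary of its component in $T\cup\{j\}$. This gives both upper bounds.

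Since $G$ is connected, every representing DAG has at least $p-1$ edges, and every node has a parent when placed first. By decreasing $c$, we may therefore assume that $\ell$ exceeds any fixed constant.

Take a spanning tree with $\ell$ leaves. Use its nonleaves together with $j$ as the core, and apply Theorem 6.1 with $H=\{j\}$. We obtain a set $T$ such that $j$ has $d\ge c'\ell/\log^2\ell$ neighbors in $\Theta^{(T)}$, with $c'>0$ universal. This proves (3.2).

If $p\ge4(M+11)\ell$, then Lemma 6.6 gives (3.1). Otherwise, list these $d$ neighbors as $a_1,\dots,a_d$ by Lemma 6.2, and compare the orders
$$(T,j,a_1,\dots,a_d,\dots)\qquad\text{and}\qquad(T,a_1,\dots,a_d,j,\dots).$$
Fix $i<i'$. After eliminating $T,a_1,\dots,a_{i-1}$, both $a_i$ and $a_{i'}$ are adjacent to $j$. Eliminating $j$ as well therefore changes their common entry. Hence $a_{i'}\to a_i$ is an edge in at least one of the two orders, and one order has at least $d(d-1)/4$ edges. Since now $p=\mathcal O(\ell\log^2\ell)$, this gives (3.1). $\square$

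### 6.6. Proof of Theorem 3.2

Under Condition A, the coefficient vector $\beta$ of any regression of one variable on others satisfies
$$\|\beta\|_2^2\le\beta^T\Sigma_0\beta/\Lambda_{\min}^2\le\kappa.\tag{6.3}$$
Moreover, the variance of a variable given any set of other variables lies in $[\Lambda_{\min}^2,\sigma_0^2]$, and $|\Theta_{uv}|\le\Lambda_{\min}^{-2}$.

**Lemma 6.7.** *Under Condition A, every order has at most $2p+44\kappa^4\ell/\tau^2$ strong edges.*

*Proof.* If $G$ is a cycle, then $\ell=2$ and (3.1) suffices. In all other cases, (2.1) and (6.3) show that the branch nodes receive at most $4\kappa\ell/\tau^2$ strong edges.

Let $j$ lie on a chain and be regressed on $X_S$. Walk from $j$ in each direction until reaching a node of $S$ or a branch node. Call these endpoints $a$ and $b$; they may coincide. Let $J\ni j$ be the path strictly between them. Then
$$\mathbb E[X_j\mid X_{V\setminus J}]=\alpha_aX_a+\alpha_bX_b,\qquad\alpha_a=-(\Theta_{JJ}^{-1})_{ja'}\Theta_{a'a},$$
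where $a'$ is the end of $J$ on the side of $a$, and similarly for $b$.

Given $X_{V\setminus J}$, the variables on $J$ form a Gaussian Markov chain with covariance $\Theta_{JJ}^{-1}$. By the bounds on conditional variances, successive squared correlations are at most $1-1/\kappa$. Correlations multiply along the chain, so
$$\alpha_a^2\le\kappa^2(1-1/\kappa)^h,$$
where $h$ is the distance in $J$ from $j$ to $a'$.

Since $S\cap J=\emptyset$, conditioning on $X_S$ writes the coefficient vector of $j$ as a sum of two vectors, one for each endpoint. A strong edge requires an entry above $\tau/2$ in absolute value in one of them. If $a\in S$, its vector has at most one nonzero entry. Otherwise $a$ is the branch node at that end of the chain, and by (6.3) its vector has at most $4\kappa^3(1-1/\kappa)^h/\tau^2$ such entries.

Summing over $j$ gives at most two edges per node, plus $8\kappa^4/\tau^2$ per chain. There are at most $5\ell$ chains. $\square$

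*Part (a).* Apply Condition B to a densest order. Theorem 3.1 and Lemma 6.7 give
$$\frac{c\,\eta\,p\ell}{\log^6(2\ell)}\le2p+\frac{44\kappa^4\ell}{\tau^2}.$$
One of the two terms on the right is at least half of the left side. Since $\ell\le p$, this gives the two alternatives.

*Part (b).* Let $a$ and $b$ be adjacent nodes of a chain, with $a$ earlier in $\pi$. Let $T$ be the set of nodes preceding $a$. Any path from $a$ to $b$ other than their edge passes through all other nodes of the chain. Unless $a$ and $b$ are the last two nodes of the chain in $\pi$, we thus have $\Theta^{(T)}_{ab}=\Theta_{ab}$. Since $\Theta^{(T)}_{aa}\le\Lambda_{\min}^{-2}$, the edge $b\to a$ is strong.

A chain with $h$ nodes therefore supplies at least $h-2$ strong edges. By (2.1) there are at least $p-14\ell\ge p/2$ strong edges, while $\tilde s(\pi)\le p\ell$.

*Part (c).* Take a symmetric Hadamard matrix of order $p$, set its diagonal to zero, and divide by $32\sqrt p$. The result $E$ has operator norm at most $1/16$ and row norms at most $1/32$. Hence $\Theta:=I+E$ satisfies Condition A with $\kappa=2$.

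Let $V$ be partitioned into $T$, $\{j\}$ and $S$. Then
$$\|\Theta^{(T)}_{jS}-E_{jS}\|_2=\|E_{jT}\Theta_{TT}^{-1}E_{TS}\|_2\le1/256.$$
So all but $p/16$ entries of $\Theta^{(T)}_{jS}$ have absolute value at least $1/(64\sqrt p)>\tau$. Also $\Theta^{(T)}_{jj}\le1$. In every order, all but $p^2/16\le\frac14\binom p2$ of the pairs are therefore strong edges. $\square$
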